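\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{main}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Sch}{\mathbb{S}}
\DeclareMathOperator{\GR}{GR}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\rkG}{rk^{\mathit G}}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\depth}{depth}

\title{Cube Minors and the Geometric Rank of Complex 3-Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the description of matrix rank through minors, we ask which polynomials play the role of minors for the geometric rank of Kopparty, Moshkovitz and Zuiddam, and what degree they must have. We answer this, up to constant factors, for complex tensors of order three. The cube minors of side $s$ are explicit integer polynomials of degree $s^3$ that extend the fundamental invariant of B\"urgisser and Ikenmeyer. They all vanish when the geometric rank is less than $s^2/2$. We prove a converse: every tensor of geometric rank, or slice rank, at least $(\frac92+o(1))s^2$ has a nonzero cube minor of side $s$. Thus polynomials of degree $O(r^{3/2})$ recognize geometric rank $r$ within a constant factor. We also prove that the exponent $3/2$ is optimal, since no nonzero polynomial of degree less than $(2r/3)^{3/2}$ vanishes on all complex 3-tensors of geometric rank less than $r$.
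\end{abstract}

\section{Introduction}

Minors are the basic certificates of matrix rank: a matrix has rank at least $r$ exactly when one of an explicit list of polynomials of degree $r$ is nonzero on it. Kopparty, Moshkovitz and Zuiddam~\cite{KMZ} extended matrix rank to tensors $T\in\CC^{n_1\times n_2\times n_3}$ through the \emph{geometric rank}
\[
\GR(T)=\codim\{(x,y)\in\CC^{n_1}\times\CC^{n_2}\mid T(x,y,\cdot)=0\}.
\]
They proved that an upper bound on $\GR$ is a Zariski closed condition, and remarked that they knew no explicit generators for its ideal \cite[Remark~5.4]{KMZ}. Geometric rank is often needed only up to a constant factor, which suggests a different question.

\begin{quote}
Is there an explicit family of ``minors'' that determines geometric rank up to a constant factor, and how small can their degree be?
\end{quote}

For complex tensors of order three there is such a family, and the right degree is $r^{3/2}$. For these tensors, we:
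\begin{itemize}
\item prove that the largest side $s$ of a nonzero \emph{cube minor}, a polynomial of degree $s^3$, satisfies $\GR(T)=\Theta(s^2)$,
\item prove that every equation for geometric rank less than $r$ has degree $\Omega(r^{3/2})$,
\item show that one nonzero cube minor prevents a large class of other polynomials from vanishing on the orbit of $T$,
\item and apply this to the strength of cubic forms and the codimension of systems of quadrics.
\end{itemize}
We do not obtain equations that cut out the tensors of bounded geometric rank exactly.

\subsection{Cube minors}

Let $T\in\CC^{n_1\times n_2\times n_3}$ and let $s\geq1$. We evaluate $T$ on vectors whose entries anticommute. Let $\Lambda$ be the exterior algebra with generators $x_{a,i}$, $y_{b,j}$, $z_{c,k}$, where $a,b,c\in[s]$, $i\in[n_1]$, $j\in[n_2]$ and $k\in[n_3]$. To each cell $(a,b,c)$ of the cube $[s]^3$ we attach the 3-form
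\[
\omega_{abc}=T(x_a,y_b,z_c)=\sum_{i,j,k}T_{ijk}\,x_{a,i}\,y_{b,j}\,z_{c,k},
\]
and we multiply these in lexicographic order:
\[
\Delta_s(T)=\prod_{(a,b,c)\in[s]^3}\omega_{abc}\ \in\ \Lambda .
\]
The \emph{cube minors of side $s$} are the coefficients of $\Delta_s(T)$ in the monomial basis of $\Lambda$. They are homogeneous polynomials of degree $s^3$ in the entries of $T$, with integer coefficients.

Concretely, a cube minor is specified by sets $I_a\subseteq[n_1]$, $J_b\subseteq[n_2]$, $K_c\subseteq[n_3]$ of size $s^2$, one for each of the $3s$ layers of the cube. Up to an overall sign, it is
\[
\sum_{i,j,k}\pm\prod_{e\in[s]^3}T_{i(e),j(e),k(e)}.
\]
Here $i$ runs over the maps on $[s]^3$ that send each layer $\{a\}\times[s]\times[s]$ bijectively to $I_a$, the maps $j$ and $k$ are analogous, and the sign is the product of the signs of these $3s$ bijections. For $n_1=n_2=n_3=s^2$ there is just one such minor. It is the nonzero $\SL_{s^2}\times\SL_{s^2}\times\SL_{s^2}$-invariant $F_s$ of B\"urgisser and Ikenmeyer~\cite{BI}.

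\begin{example}\label{ex:unit}
We show that the identity tensor $I_N$ has $\Delta_s(I_N)\neq0$ when $N\geq3s^2-3s+1$. The cube is partitioned into $3s^2-3s+1$ segments parallel to $(1,1,1)$. Give each segment its own label $\delta\in[N]$, and from each factor $\omega_{abc}=\sum_\delta x_{a,\delta}y_{b,\delta}z_{c,\delta}$ select the term labelled by the segment through $(a,b,c)$. Suppose a second selection yields the same monomial. Then the cells that it labels $\delta$ have the same three multisets of coordinates as the segment $\delta$. By the rearrangement inequality, the sum of $ab+bc+ca$ over these cells is at most the sum over the segment, with equality only if they are the segment. Both selections cover the whole cube, so equality holds for all $\delta$. Hence our monomial has coefficient $\pm1$.
\end{example}

The example extends to tensors that degenerate to a large identity tensor. It does not explain what happens in general, since a generic $n\times n\times n$ tensor has geometric rank $n$ and border subrank only $O(\sqrt n)$~\cite{BCDR}.

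\subsection{Overview: equations for notions of tensor rank}

\paragraph{Geometric rank and slice rank.}
The slice rank $\SR(T)$ is the least number of terms in an expression of $T$ as a sum of outer products of a vector with a matrix. Over $\CC$ it satisfies
\begin{equation}\label{eq:GRSR}
\GR(T)\leq\SR(T)\leq2\GR(T),
\end{equation}
by \cite[Theorem~4.1]{KMZ} and \cite{AKZ,CM}. So our question is the same for the two parameters. Structural results on tensors of small or non-maximal geometric rank appear in \cite{GL,DPW}.

\paragraph{Hyperdeterminants.}
Amanov and Yeliussizov~\cite{AY} related slice rank and partition rank to Cayley's first hyperdeterminant. For tensors of even order, and also in characteristic two, this gives equations of degree $r$ for slice rank less than $r$. We will see that equations of linear degree do not exist for complex tensors of order three.

\paragraph{Equations from representation theory.}
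The closest earlier work is by Bl\"aser, Ikenmeyer, Lysikov, Pandey and Schreyer \cite[Section~4]{BILPS}. They showed that a polynomial of degree $D$ vanishes on slice rank less than $D/s$ if the three Young diagrams describing its symmetry type have at most $s$ columns. The invariant $F_s$ is the extreme case. Draisma and Karam~\cite{DK} also used $F_s$ as an equation of degree $O(r^{3/2})$ for slice rank $r$. These results provide polynomials that vanish at small rank and are not identically zero. To serve as minors, the polynomials must also detect \emph{every} tensor of large rank, and that is what we prove.

\paragraph{Subtensors and semistability.}
A tensor of large slice rank has a small subtensor of large slice rank \cite{Kar,DK}, and linear bounds were recently obtained by Methawisal~\cite{Met}. This does not provide a polynomial that certifies the rank of the subtensor. Invariants certify that a semistable tensor has full slice rank, but the general degree bounds for such invariants are exponential~\cite{Der01}.

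\subsection{Our results}

From now on, tensors have order three and complex entries.

\paragraph{Cube minors determine geometric rank.}
Our main result is part (ii) of the following theorem (see Theorem~\ref{thm:nonvanishing}). Part (i) follows from the known results above, and we include a short proof.

\begin{main}\label{main:minors}
Let $T\in\CC^{n_1\times n_2\times n_3}$ and $s\geq1$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\GR(T)<\frac12s^2$, or more generally $\SR(T)<s^2$, then all cube minors of side $s$ vanish at~$T$.
\item If $\GR(T)\geq\frac92(s+\sqrt{2s})^2$, or more generally $\SR(T)\geq\frac92(s+\sqrt{2s})^2$, then some cube minor of side $s$ is nonzero at $T$.
\end{enumerate}
In particular, if $T\neq0$ and $s$ is the largest side of a nonzero cube minor of $T$, then
\[
\tfrac12s^2\leq\GR(T)\leq\SR(T)\leq\tfrac92s^2+O(s^{3/2}).
\]
\end{main}

The bounds do not depend on $n_1,n_2,n_3$. To prove (ii) we do not examine any individual minor. We instead study all linear combinations of the forms $\omega_{abc}$ at once. We show that a large family of combinations must contain one whose multiplication complex is exact in a long range of degrees. A criterion in the style of Hall's marriage theorem then shows that the product of the $\omega_{abc}$ is nonzero.

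\paragraph{The degree is optimal.}
A lower exponent is impossible even for a single nontrivial equation (see Theorem~\ref{thm:lower}).

\begin{main}\label{main:degree}
A nonzero polynomial on $\CC^{n_1\times n_2\times n_3}$ that vanishes on all tensors of geometric rank less than $r$ has degree at least $(2r/3)^{3/2}$. If $n_1,n_2,n_3\geq\lceil\sqrt{2r}\rceil^2$, then there is such a polynomial of degree $\lceil\sqrt{2r}\rceil^3$.
\end{main}

\paragraph{Polynomials of small width.}
Define the \emph{width} of a polynomial $P$ on $\CC^{n_1\times n_2\times n_3}$ as the largest degree in $t$ of $P(T+tE)$, over all tensors $T$ and all tensors $E$ of slice rank one. Cube minors of side $s$ have width at most $s$, as do the equations of \cite{BILPS} described above. Let $G=\GL_{n_1}\times\GL_{n_2}\times\GL_{n_3}$.

\begin{main}\label{main:width}
Suppose that $T\in\CC^{n_1\times n_2\times n_3}$ has $\GR(T)\geq\frac92(s+\sqrt{2s})^2$, or that $T$ is a semistable $n\times n\times n$ tensor with $n\geq3(s+\sqrt{2s})^2$. Then no nonzero polynomial of width at most $s$ vanishes on the orbit $G\cdot T$. In particular, $T$ restricts to an $s^2\times s^2\times s^2$ tensor on which $F_s$ is nonzero.
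\end{main}

Here semistable means that the closure of the $\SL_n\times\SL_n\times\SL_n$-orbit does not contain $0$. So every semistable tensor has a restriction of size $(\frac13-o(1))n$ whose semistability is certified by one fixed invariant of degree at most $n^{3/2}$. In this respect all semistable tensors asymptotically match the bound of Example~\ref{ex:unit}.

\paragraph{Cubics and quadrics.}
The \emph{strength} $\str(f)$ of a cubic form $f$ is the least $r$ such that $f=\ell_1q_1+\dots+\ell_rq_r$ with $\ell_i$ linear and $q_i$ quadratic. Equations for small strength were studied in~\cite{FGOV}. We identify a cubic form with its symmetric tensor, and a system of quadratic forms with the tensor whose 3-slices are their symmetric matrices.

\begin{main}\label{main:forms}
Let $s\geq1$ and $\kappa=\frac92(s+\sqrt{2s})^2$.
\begin{enumerate}[label=\upshape(\roman*)]
\item For a complex cubic form $f$ we have $\Delta_s(f)=0$ if $\str(f)<s^2/3$, and $\Delta_s(f)\neq0$ if $\str(f)\geq\kappa$. In at least $3\lceil\sqrt{3r}\rceil^2$ variables, the least degree of a nonzero polynomial vanishing on all cubics of strength less than $r$ lies between $(2r/3)^{3/2}$ and $\lceil\sqrt{3r}\rceil^3$.
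\item For a system $q$ of complex quadratic forms whose common zero set has codimension $h$, we have $\Delta_s(q)=0$ if $h<s^2/4$, and $\Delta_s(q)\neq0$ if $h\geq\kappa$.
\end{enumerate}
\end{main}

Thus degree $O(h^{3/2})$ suffices to recognize codimension $h$ within a constant factor. In comparison, the resultant of $h$ quadrics in $h$ variables has degree $h2^{h-1}$.

\subsection*{Organization of this paper}
Section~\ref{sec:vanishing} proves Theorem~\ref{main:minors}(i). Sections~\ref{sec:exact} and~\ref{sec:hall} develop the two tools for Theorem~\ref{main:minors}(ii), which we prove in Section~\ref{sec:nonvanishing}. Sections~\ref{sec:lower}, \ref{sec:width} and~\ref{sec:forms} prove Theorems~\ref{main:degree}, \ref{main:width} and~\ref{main:forms}. We end with open problems.

\section{Cube minors vanish at small geometric rank}\label{sec:vanishing}

\begin{lemma}\label{lem:vanish}
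If $\SR(T)<s^2$, then $\Delta_s(T)=0$. Moreover, every cube minor of side $s$ has width at most $s$.
\end{lemma}
\begin{proof}
If an ideal of $\Lambda$ is generated by $m$ elements of degree one, then its $(m+1)$-st power is zero. For a tensor $E=\ell(x)M(y,z)$ of slice rank one, all the forms $E(x_a,y_b,z_c)$ lie in the ideal generated by $\ell(x_1),\dots,\ell(x_s)$. The other two directions are alike. Hence $\Delta_s(T+tE)$ has degree at most $s$ in $t$. Similarly, if $\SR(T)=r$, then all the $\omega_{abc}$ lie in an ideal generated by $rs$ elements of degree one. Their product is zero when $s^3>rs$.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{main:minors}(i)]
By Lemma~\ref{lem:vanish} we only need the inequality $\SR(T)\leq2\GR(T)$ from \eqref{eq:GRSR}. We recall the tangent space argument of \cite{AKZ,CM}. By \cite[Theorem~3.1]{KMZ},
\begin{equation}\label{eq:strata}
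\GR(T)=\min_j\bigl(\codim\{x\mid\rank T(x,\cdot,\cdot)=j\}+j\bigr).
\end{equation}
Take a minimizing $j$ and a smooth point $x$ of a largest component of this set. Let $X$ be the tangent space at $x$, and let $Y,Z$ be the left and right kernels of $T(x,\cdot,\cdot)$. A tangent vector to the variety of rank $j$ matrices vanishes on the product of the two kernels. So $T$ vanishes on $X\times Y\times Z$, and $\SR(T)\leq\codim X+2j\leq2\GR(T)$.
\end{proof}

\section{Three-forms of large rank are exact in low degree}\label{sec:exact}

We will use Derksen's $G$-stable rank. A \emph{fractional cover} of a tensor $S$ consists of a basis for each of the three factors and weights $u_i,v_j,w_k\geq0$, such that $u_i+v_j+w_k\geq1$ whenever the $(i,j,k)$ coefficient of $S$ in these bases is nonzero. The \emph{$G$-stable rank} $\rkG(S)$ is the infimum of the total weight $\sum u_i+\sum v_j+\sum w_k$ over all fractional covers. We write $S^{(1)},S^{(2)},S^{(3)}$ for the flattening matrices of $S$, and $\|\cdot\|$ and $\|\cdot\|_{\mathrm{op}}$ for the Euclidean and operator norms.

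\begin{theorem}[Derksen \cite{Der22}]\label{thm:derksen}
For every nonzero complex 3-tensor $S$ we have
\[
\tfrac23\SR(S)\leq\rkG(S)\leq\SR(S)
\qquad\text{and}\qquad
\rkG(S)=\sup_{g\in G}\ \min_{1\leq\ell\leq3}\ \frac{\|g\cdot S\|^2}{\|(g\cdot S)^{(\ell)}\|_{\mathrm{op}}^2}.
\]
\end{theorem}

Both norms are multiplicative under the Kronecker product. As observed in \cite{Der22}, this gives
\begin{equation}\label{eq:supermult}
\rkG(S\otimes T)\geq\rkG(S)\rkG(T).
\end{equation}
Geometric rank itself does not satisfy this inequality \cite[Section~6]{KMZ}, which is why we pass to $\rkG$.

\begin{lemma}\label{lem:exact}
Let $S$ be a nonzero tensor, and let $\sigma=\sum S_{ijk}\,x_iy_jz_k$ in the exterior algebra on generators $x_i,y_j,z_k$. If $\alpha$ is homogeneous of degree $m<\rkG(S)$ and $\sigma\alpha=0$, then $\alpha=\sigma\beta$ for some $\beta$ of degree $m-3$.
\end{lemma}

The proof is a Laplacian estimate. The cancellation of its top-order terms is familiar from supersymmetric SYK models~\cite{FGMS}.

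\begin{proof}
The statement does not change when we replace $S$ by $g\cdot S$. By Theorem~\ref{thm:derksen} we may therefore assume that $\|S\|=1$ and that the matrices $\rho^{(\ell)}=S^{(\ell)}(S^{(\ell)})^*$ have all eigenvalues at most $\theta$, where $m\theta<1$.

Declare the monomials orthonormal, and let $x_i,y_j,z_k$ also denote the operators of left multiplication. Then $x_{i'}^*x_i+x_ix_{i'}^*=\delta_{ii'}$, and likewise for $y$ and $z$. Operators belonging to different letters anticommute, whether or not they are starred. Put
\[
X_{ii'}=x_ix_{i'}^*,\qquad Y_{jj'}=y_jy_{j'}^*,\qquad Z_{kk'}=z_kz_{k'}^*.
\]
Each of these commutes with all operators belonging to the other two letters. For the operator $d$ of left multiplication by $\sigma$ we get
\begin{align*}
dd^*&=\sum S_{ijk}\overline{S_{i'j'k'}}\;X_{ii'}Y_{jj'}Z_{kk'},\\
d^*d&=\sum S_{ijk}\overline{S_{i'j'k'}}\;(\delta_{ii'}-X_{ii'})(\delta_{jj'}-Y_{jj'})(\delta_{kk'}-Z_{kk'}).
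\end{align*}
We add these and sort the terms by their degree in $X,Y,Z$.
\begin{itemize}
\item The cubic terms cancel.
\item The terms in $XY$ sum to $\sum_kb_kb_k^*$, where $b_k=\sum_{i,j}S_{ijk}x_iy_j$. This operator is positive semidefinite, and so are the sums of the terms in $XZ$ and in $YZ$.
\item The linear terms sum to $-N$, where $N=\sum\rho^{(1)}_{ii'}X_{ii'}+\sum\rho^{(2)}_{jj'}Y_{jj'}+\sum\rho^{(3)}_{kk'}Z_{kk'}$.
\item The constant term is $\|S\|^2=1$.
\end{itemize}
The operator $N$ is the derivation that acts in degree one by $\rho^{(1)}\oplus\rho^{(2)}\oplus\rho^{(3)}$. In degree $m$ its eigenvalues are sums of $m$ eigenvalues of this matrix, so they are at most $m\theta$. Hence every $\gamma$ of degree $m$ satisfies
\[
\|d\gamma\|^2+\|d^*\gamma\|^2\geq(1-m\theta)\|\gamma\|^2 .
\]
Write $\alpha=d\beta+\gamma$ with $\gamma$ orthogonal to the image of $d$, so that $d^*\gamma=0$. Since $\sigma$ has odd degree we have $d^2=0$, and so $d\gamma=d\alpha=0$. Therefore $\gamma=0$.
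\end{proof}

\section{A Hall-type criterion for products of three-forms}\label{sec:hall}

By the dimension of a subset of $\CC^m$ we mean the dimension of its Zariski closure.

\begin{theorem}\label{thm:hall}
Let $\omega_1,\dots,\omega_m$ be elements of degree three in a finitely generated exterior algebra $\Lambda$ over $\CC$. For $\xi\in\CC^m$ put $\omega(\xi)=\sum_i\xi_i\omega_i$, and let $Z_j$ be the set of $\xi$ for which
\[
\Lambda^{3j-3}\xrightarrow{\ \omega(\xi)\ }\Lambda^{3j}\xrightarrow{\ \omega(\xi)\ }\Lambda^{3j+3}
\]
is not exact. If $\dim Z_j\leq j$ for all $0\leq j<m$, then $\omega_1\cdots\omega_m\neq0$.
\end{theorem}

The statement is modelled on the Hall theorem for hypergraphs of Aharoni and Haxell~\cite{AH}, with subvarieties of $\CC^m$ in place of subsets of $[m]$. The complex in the proof is that of Bernstein, Gelfand and Gelfand~\cite{BGG}. Its exactness plays a similar role in generic vanishing theory~\cite{LP}. We need the following case of the acyclicity lemma.

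\begin{theorem}[Peskine--Szpiro {\cite[Lemme~1.8]{PS}}]\label{thm:acyclicity}
Let $0\to F_h\to\dots\to F_0$ be a complex of finitely generated free modules over a Noetherian local ring $R$ with $h\leq\depth R$. If the homology at each of $F_1,\dots,F_h$ has finite length, then it is zero.
\end{theorem}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:hall}]
Let $R=\CC[t_1,\dots,t_m]$. The element $\omega(t)=\sum t_i\omega_i$ has odd degree, so its square is zero. Multiplication by it defines a complex
\[
K:\qquad 0\to R\otimes\Lambda^0\to R\otimes\Lambda^3\to\dots\to R\otimes\Lambda^{3m},
\]
where we place $R\otimes\Lambda^{3j}$ in position $j$. We claim that $H^j(K)=0$ for all $j<m$.

Suppose not, and let $\mathfrak p$ be a minimal prime in the support of $\bigoplus_{j<m}H^j(K)$. Then the modules $H^j(K_{\mathfrak p})$ with $j<m$ have finite length and are not all zero. Let $h$ be the height of $\mathfrak p$, so that its zero set has dimension $e=m-h$. The sets $Z_0,\dots,Z_{e-1}$ have dimension less than $e$. We can therefore choose a point $\xi$ in the zero set of $\mathfrak p$ that lies in none of them.

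Over a local ring, a bounded complex of finitely generated free modules is the direct sum of a split exact complex and a minimal free complex. The ranks in the minimal complex are the dimensions of the cohomology groups over the residue field. We apply this to $K$ over the local ring at $\xi$. By the choice of $\xi$, the minimal complex is zero in positions $0,\dots,e-1$. After localizing further, $K_{\mathfrak p}$ has the same cohomology as a complex of finitely generated free $R_{\mathfrak p}$-modules in positions $e,\dots,m$. This complex has length $m-e=h=\depth R_{\mathfrak p}$. Theorem~\ref{thm:acyclicity} gives $H^j(K_{\mathfrak p})=0$ for all $j<m$. This contradiction proves the claim.

Now let $j<m$ and $0\neq\alpha\in\Lambda^{3j}$. Every boundary in $K$ vanishes at $t=0$, so $1\otimes\alpha$ is not a boundary. By the claim it is not a cycle, which means that $\omega_i\alpha\neq0$ for some $i$. Starting from $\alpha=1$ and applying this $m$ times, we obtain a nonzero product $\omega_{i_m}\cdots\omega_{i_1}$. The $\omega_i$ anticommute and square to zero, so the indices are distinct. The product is therefore $\pm\,\omega_1\cdots\omega_m$.
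\end{proof}

\section{Cube minors detect large geometric rank}\label{sec:nonvanishing}

\begin{theorem}\label{thm:nonvanishing}
If $T\in\CC^{n_1\times n_2\times n_3}$ has $\rkG(T)\geq3(s+\sqrt{2s})^2$, then $\Delta_s(T)\neq0$.
\end{theorem}

Since $\rkG(T)\geq\frac23\SR(T)\geq\frac23\GR(T)$, this implies Theorem~\ref{main:minors}(ii). The last assertion of Theorem~\ref{main:minors} then follows from (i) for $s$ and (ii) for $s+1$. To verify the hypothesis of Theorem~\ref{thm:hall}, we count parameters.

\begin{lemma}\label{lem:dimension}
For every real $\rho\geq0$, the set $\{\xi\in\CC^{s\times s\times s}\mid\rkG(\xi)\leq\rho\}$ has dimension at most $\rho\,(s+\sqrt{2s})^2$.
\end{lemma}
\begin{proof}
It suffices to prove this bound for the tensors that have a fractional cover of total weight at most $\rho$. Indeed, we can apply that bound to every $\rho'>\rho$ and let $\rho'$ tend to $\rho$. Let $\xi$ have such a cover, with bases $(p_a),(q_b),(r_c)$, and put
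\[
\eta=\frac{\sqrt{2s}}{2(s+\sqrt{2s})}\leq\frac13 .
\]
Call a basis vector \emph{heavy} if its weight is at least $\eta$, and \emph{light} otherwise. There are at most $\rho/\eta$ heavy vectors. Change the weights of the light vectors to zero, and let $\Sigma\subseteq[s]^3$ be the set of cells whose three new weights sum to at least $1-2\eta$. Every index occurs in $s^2$ cells, so $|\Sigma|\leq\rho s^2/(1-2\eta)$. A cell in the support of $\xi$ has a weight that is at least $1/3$, so it involves at most two light vectors, and hence it lies in $\Sigma$. Thus
\[
\xi\in L=\operatorname{span}\{p_a\otimes q_b\otimes r_c\mid(a,b,c)\in\Sigma\}.
\]

If $p_a$ is light and $(a,b,c)\in\Sigma$, then $(a',b,c)\in\Sigma$ for all $a'$. So $L=\sum_{b,c}P_{bc}\otimes q_b\otimes r_c$, where each $P_{bc}$ is either all of $\CC^s$ or is spanned by heavy vectors. It follows that $L$ does not change if we replace the light $p_a$ by standard basis vectors that complete the heavy $p_a$ to a basis. We do this, and then do the same for the $q_b$ and for the $r_c$.

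After finitely many discrete choices, $\xi$ is now a polynomial function of the heavy vectors and of $|\Sigma|$ coefficients. The number of these parameters is at most
\[
\frac{\rho s^2}{1-2\eta}+\frac{\rho s}{\eta}
=\rho s\,(s+\sqrt{2s})+\rho\sqrt{2s}\,(s+\sqrt{2s})=\rho\,(s+\sqrt{2s})^2.\qedhere
\]
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:nonvanishing}]
We apply Theorem~\ref{thm:hall} to the $m=s^3$ forms $\omega_{abc}$. For $\xi\in\CC^{s\times s\times s}$, the combination
\[
\omega(\xi)=\sum_{a,b,c}\sum_{i,j,k}\xi_{abc}T_{ijk}\,x_{a,i}\,y_{b,j}\,z_{c,k}
\]
is the 3-form of the Kronecker product $\xi\otimes T$. If $\xi\in Z_j$ is nonzero, then Lemma~\ref{lem:exact} and \eqref{eq:supermult} give
\[
3j\geq\rkG(\xi\otimes T)\geq\rkG(\xi)\rkG(T).
\]
So every $\xi\in Z_j$, including $\xi=0$, has $\rkG(\xi)\leq j/(s+\sqrt{2s})^2$. By Lemma~\ref{lem:dimension} we get $\dim Z_j\leq j$, as required.
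\end{proof}

\section{Equations for geometric rank have degree $\Omega(r^{3/2})$}\label{sec:lower}

\begin{theorem}\label{thm:lower}
A nonzero polynomial on $\CC^{n_1\times n_2\times n_3}$ that vanishes on all tensors of slice rank less than $r$ has degree at least $(2r/3)^{3/2}$.
\end{theorem}

We first recall some representation theory, which we use again in the next section. Write $U,V,W$ for $\CC^{n_1},\CC^{n_2},\CC^{n_3}$. For a partition $\lambda$ of $D$, let $\lambda'$ be its transpose, $\Sch_\lambda$ the Schur functor, and $[\lambda]$ the irreducible representation of the symmetric group $S_D$. The Kronecker coefficient $k(\lambda,\mu,\nu)$ is the dimension of the space of invariants in $[\lambda]\otimes[\mu]\otimes[\nu]$. Schur--Weyl duality gives the following two standard facts (see, e.g., \cite{IMW}).
\begin{enumerate}[label=(\alph*)]
\item The polynomials of degree $D$ on $U\otimes V\otimes W$ decompose under $G$ into the modules $(\Sch_\lambda U\otimes\Sch_\mu V\otimes\Sch_\nu W)^*$, each with multiplicity $k(\lambda,\mu,\nu)$. We call $(\lambda,\mu,\nu)$ the \emph{type} of such a module.
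\item The exterior power $\Lambda^D(\CC^s\otimes\CC^s\otimes\CC^s)$ decomposes under $\GL_s\times\GL_s\times\GL_s$ into the modules $\Sch_{\lambda'}\CC^s\otimes\Sch_{\mu'}\CC^s\otimes\Sch_{\nu'}\CC^s$, each with multiplicity $k(\lambda,\mu,\nu)$. Such a module is nonzero exactly when $\lambda_1,\mu_1,\nu_1\leq s$.
\end{enumerate}
The multiplicities agree because transposing a partition tensors $[\lambda]$ with the sign character, and the cube of the sign character is the sign character.

\begin{lemma}\label{lem:width}
The polynomials of width at most $s$ form a $G$-module, and the type of each irreducible submodule satisfies $\lambda_1,\mu_1,\nu_1\leq s$. A nonzero homogeneous polynomial of width $s$ has degree at most $s^3$.
\end{lemma}
\begin{proof}
These polynomials form a linear space, and it is $G$-stable because $G$ preserves slice rank. The degree of a polynomial in the variables of any one slice is at most its width. To see this, take $E$ supported on the slice and $T$ supported off it. A module of type $(\lambda,\mu,\nu)$ contains a weight vector that has degrees $\lambda_1$, $\mu_1$, $\nu_1$ in the variables of the first slices in the three directions. So $\lambda_1,\mu_1,\nu_1\leq s$.

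Now take an irreducible submodule of the module generated by a nonzero homogeneous polynomial of degree $D$ and width $s$. Its type has $k(\lambda,\mu,\nu)>0$ by (a). Then $\Lambda^D(\CC^s\otimes\CC^s\otimes\CC^s)\neq0$ by (b), and so $D\leq s^3$.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:lower}]
The tensors of slice rank less than $r$ form a cone, so we may assume that the polynomial $P$ is homogeneous, say of degree $D$. We prove $D^{2/3}\geq2r/3$ by induction on $r$. For $r=0$ there is nothing to prove.

Let $r\geq1$. Then $P(0)=0$, so $D\geq1$. Let $w$ be the width of $P$. Lemma~\ref{lem:width} gives $w\geq D^{1/3}$. Choose $E$ of slice rank one such that the coefficient $P'(T)$ of $t^w$ in $P(T+tE)$ is not identically zero. Then $P'$ is homogeneous of degree $D-w$. If $\SR(T)<r-1$, then $\SR(T+tE)<r$ for all $t$, and hence $P'(T)=0$. The induction hypothesis and the concavity of $x\mapsto x^{2/3}$ give
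\[
\tfrac23(r-1)\leq(D-w)^{2/3}\leq D^{2/3}-\tfrac23\,wD^{-1/3}\leq D^{2/3}-\tfrac23.\qedhere
\]
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{main:degree}]
The lower bound follows from Theorem~\ref{thm:lower}, because $\GR\leq\SR$. For the upper bound let $s=\lceil\sqrt{2r}\rceil$, and apply $F_s$ to the leading $s^2\times s^2\times s^2$ block. This is a nonzero polynomial by \cite{BI}. It is a cube minor, so it vanishes on geometric rank less than $r$ by Theorem~\ref{main:minors}(i).
\end{proof}

\section{One cube minor controls all polynomials of small width}\label{sec:width}

\begin{theorem}\label{thm:faithful}
If $T\in\CC^{n_1\times n_2\times n_3}$ has $\Delta_s(T)\neq0$, then no nonzero polynomial of width at most $s$ vanishes on $G\cdot T$.
\end{theorem}
\begin{proof}
Let $H=\GL_s\times\GL_s\times\GL_s$. The algebra $\Lambda$ is the exterior algebra of $(\CC^s\otimes U)\oplus(\CC^s\otimes V)\oplus(\CC^s\otimes W)$, so it carries commuting actions of $H$ and $G$. Each tensor $S\in U\otimes V\otimes W$ defines an algebra homomorphism
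\[
\varphi_S\colon\Lambda(\CC^s\otimes\CC^s\otimes\CC^s)\to\Lambda,\qquad e_a\otimes e_b\otimes e_c\mapsto S(x_a,y_b,z_c).
\]
It is $H$-equivariant, and $\varphi_{g\cdot S}=g\circ\varphi_S$ for $g\in G$. Every nonzero ideal of an exterior algebra contains the top exterior power, and $\varphi_T$ maps a generator of the top power to $\Delta_s(T)\neq0$. So $\varphi_T$ is injective.

Suppose the theorem fails. The polynomials of width at most $s$ that vanish on $G\cdot T$ then form a nonzero $G$-module. Take an irreducible submodule, of degree $D$ and type $(\lambda,\mu,\nu)$. By Lemma~\ref{lem:width} we have $\lambda_1,\mu_1,\nu_1\leq s$. Let $M=\Sch_\lambda U\otimes\Sch_\mu V\otimes\Sch_\nu W$, and let $\mathcal C$ be the space of $G$-equivariant polynomial maps $U\otimes V\otimes W\to M$ of degree $D$. By (a), $\dim\mathcal C=k(\lambda,\mu,\nu)$. Our submodule consists of the coordinate functions of a nonzero $\Psi\in\mathcal C$, and $\Psi(T)=0$.

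Let $\mathcal H$ be the space of highest weight vectors for $H$ of weight $(\lambda',\mu',\nu')$ in $\Lambda^D(\CC^s\otimes\CC^s\otimes\CC^s)$. By (b), $\dim\mathcal H=k(\lambda,\mu,\nu)$. Skew Howe duality~\cite{Howe} states that $\Lambda(\CC^s\otimes U)=\bigoplus_\lambda\Sch_{\lambda'}\CC^s\otimes\Sch_\lambda U$. Applied to all three factors, it shows that the highest weight vectors for $H$ of weight $(\lambda',\mu',\nu')$ in $\Lambda$ form a $G$-module isomorphic to $M$. We thus obtain a linear map
\[
\mathcal H\to\mathcal C,\qquad\Omega\mapsto\Psi_\Omega,\qquad\text{where }\Psi_\Omega(S)=\varphi_S(\Omega).
\]
Since $\varphi_T$ is injective, $\Psi_\Omega(T)\neq0$ for all $\Omega\neq0$. So this linear map is injective, and it is bijective because the dimensions agree. Hence no nonzero element of $\mathcal C$ vanishes at $T$, a contradiction.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{main:width}]
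If $T$ is a semistable $n\times n\times n$ tensor, then a tensor $S$ of minimal norm in the closure of its $\SL_n\times\SL_n\times\SL_n$-orbit is nonzero. Differentiating the norm at $S$ shows that each $S^{(\ell)}(S^{(\ell)})^*$ is a scalar matrix. By Theorem~\ref{thm:derksen} and continuity, $\rkG(T)\geq n$. So under either hypothesis Theorem~\ref{thm:nonvanishing} gives $\Delta_s(T)\neq0$, and Theorem~\ref{thm:faithful} applies. For the last assertion, note that $n_1,n_2,n_3\geq s^2$ and that $F_s$ of the leading block is a nonzero polynomial of width at most $s$ (Lemma~\ref{lem:vanish}).
\end{proof}

\section{Cubic forms and systems of quadrics}\label{sec:forms}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{main:forms}]
(i) Let $T$ be the symmetric tensor with $T(x,x,x)=f(x)$. The symmetric tensor of a product $\ell q$ has slice rank at most three. Conversely, the linear map $\pi\colon S\mapsto S(x,x,x)$ sends a tensor of slice rank one to such a product. Therefore
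\[
\str(f)\leq\SR(T)\leq3\str(f),
\]
and the first assertion follows from Theorem~\ref{main:minors}.

The map $\pi$ is surjective. So if $P\neq0$ vanishes on strength less than $r$, then $P\circ\pi\neq0$ vanishes on slice rank less than $r$, and $\deg P\geq(2r/3)^{3/2}$ by Theorem~\ref{thm:lower}. For the upper bound take $s=\lceil\sqrt{3r}\rceil$. The cube minors of side $s$ vanish on strength less than $r$. By Example~\ref{ex:unit}, one of them is nonzero on $x_1^3+\dots+x_n^3$ when $n\geq3s^2$.

(ii) Let the forms have $n$ variables and let $T$ be their tensor. By Theorem~\ref{main:minors} it suffices to show that $h\leq\GR(T)\leq2h$. The zero set of $q$ is the intersection of the cone $\{(x,y)\mid T(x,y,\cdot)=0\}$ with the diagonal $x=y$. Every component of the cone meets the diagonal at the origin, so the intersection has dimension at least $n-\GR(T)$. This gives $h\leq\GR(T)$. On a component of the zero set of codimension $h$, the Jacobian matrix $2T(x,\cdot,\cdot)$ of $q$ has rank at most $h$. Now \eqref{eq:strata} gives $\GR(T)\leq2h$.
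\end{proof}

\section{Open problems}

\begin{itemize}
\item The two thresholds in Theorem~\ref{main:minors} differ by a factor $9+o(1)$ for geometric rank. What are the best constants? In particular, does every semistable $n\times n\times n$ tensor have a nonzero cube minor of side $(1-o(1))\sqrt n$?
\item In large formats, the least degree of an equation for slice rank less than $r$ lies between $(2/3)^{3/2}r^{3/2}$ and $(1+o(1))r^{3/2}$. Is the upper bound asymptotically correct?
\item Can the tensors of geometric rank less than $r$ be cut out \emph{exactly} in degree polynomial in $r$?
\item Lemma~\ref{lem:vanish} holds over every field, whereas Section~\ref{sec:exact} uses Hermitian norms. Does Theorem~\ref{main:minors}(ii) hold in every characteristic, with some absolute constant?
\item For complex tensors of order $k\geq4$, is there an explicit family of polynomials of degree polynomial in $r$ that recognizes geometric rank $r$ up to a factor depending only on $k$?
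\end{itemize}

\end{document}
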